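# A Tight Convex Certificate for Hard Preference Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard Preference Calibration (HPC) adds a verifier-based pairwise hinge loss to on-policy distillation. Its existing generation-error bound is written in terms of the unknown multipliers of a stationary student, so it does not predict how large the improvement will be. We determine that improvement from the problem data. A convex program defines a number $\eta\ge0$, and every interior stationary student multiplies the teacher's success probability $\alpha$ by at least $1+\eta$. Such students always exist. On every instance, the gain of the worst one lies between $\alpha\eta$ and $32\Lambda^3\eta$, where $\Lambda$ is the largest length ratio within a pair. For equal lengths, the certificate therefore captures at least a fraction $\alpha/32$ of the true worst-case gain, and we prove that guaranteeing a fraction $129\alpha$ is NP-hard. When multipliers are available, a refinement of our bound implies the earlier theorem on every instance.

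## 1 Introduction

On-policy distillation (OPD) fits a student to a teacher on the student's own samples (Agarwal et al., 2024; Gu et al., 2024). An unrestricted student minimises this objective by copying the teacher, errors included. HPC (Anonymous, 2026) adds a loss that ranks verified correct trajectories above incorrect ones. The main theorem of that paper shows that every interior stationary student makes fewer errors than the teacher, with a log-odds gain of at least a certificate $\kappa>0$.

That theorem leaves the size of the gain open. It assumes that a stationary point exists, and $\kappa$ can be evaluated only after one has been found. The objective is nonconvex, so its value at one stationary point does not cover the others. Moreover, $\kappa$ measures the force that the hinge still exerts at equilibrium. This force can be almost zero when the correction has already removed an error.

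We instead bound all stationary points by the minimisers of a one-parameter convex program. Our contributions are as follows.

- **A bound that needs no stationary point.** We prove existence and give a multiplier-free error bound for arbitrary trajectory lengths, with a closed-form rate (Theorem 1).
- **Tightness on every instance.** Some stationary point matches the certified gain up to a factor $32\Lambda^3/\alpha$, whatever the support size, margin or loss weight (Theorem 2).
- **Improvement over the earlier theorem.** A refinement implies the earlier bound everywhere. For equal lengths and teacher error at most $1/6$, the multiplier-free bound alone is strictly stronger at every stationary point (Theorem 3).
- **A matching computational barrier.** No polynomial-time certificate improves the order $1/\alpha$ of the gap unless P = NP (Theorem 4).

## 2 Related Work

**Guarantees for on-policy distillation.** The closest result is Theorem 1 of Anonymous (2026), which to our knowledge is the only previous error bound for this objective. We use its setting and stationarity equations. Yao et al. (2026) bound the student–teacher Pass@k gap by the KL error. Lin et al. (2026) and Sabbaghi et al. (2026) prove improvement for single verifier-guided updates, and Mroueh (2025) proves success amplification for GRPO. Pairwise hinge losses appear in SLiC-HF (Zhao et al., 2023) and RRHF (Yuan et al., 2023), and Sarangi & Sinha (2026) compare contrastive training with conditioning on success. These works concern other objectives or updates. We study the whole stationary set of reverse KL with a length-normalised hinge.

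**Comparison and hardness methods.** Comparison through cuts is standard for total-variation and submodular minimisation (Topkis, 1978; Chambolle & Darbon, 2009; Bach, 2013). Our lifting lemma adapts the variational method of subsolutions (Struwe, 2008). Our reduction uses Label Cover hardness (Arora et al., 1998; Raz, 1998) and the usual random decoding of label lists. The new ingredients are the certificate, the bound on cascading collapse in Lemma 4, and the reduction itself.

## 3 Method

### 3.1 Preliminaries

**Setup.** Fix a prompt with finitely many trajectories, split into nonempty correct and incorrect sets $\mathcal P$ and $\mathcal N$. Trajectory $j$ has length $L_j>0$ and teacher probability $t_j>0$. For a vector $y$, write $y(S)=\sum_{j\in S}y_j$ and let $|y|$ be its total mass. Put
$$\alpha=t(\mathcal P),\qquad \beta=t(\mathcal N)=1-\alpha,\qquad \mathrm{Err}(q)=q(\mathcal N).$$

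**HPC objective.** A fixed set $\mathcal E\subseteq\mathcal P\times\mathcal N$ carries positive weights $a_{pn}$ that sum to one. Given $m,\lambda>0$, define
$$\Delta_{pn}(y)=\frac{\log y_p}{L_p}-\frac{\log y_n}{L_n},\qquad H(y)=\sum_{(p,n)\in\mathcal E}a_{pn}[m-\Delta_{pn}(y)]_+,$$
$$F(q)=D_{\rm KL}(q\|t)+\lambda H(q).\tag{1}$$
In HPC, $m=\operatorname{logit}\rho_S$, and $a_{pn}$ is proportional to the gate $[\rho_T-\sigma(\Delta_{pn}(t))]_+$. Here $\sigma$ is the sigmoid and $\rho_S,\rho_T\in(1/2,1)$. Theorems 1–3 allow arbitrary weights. We write
$$\Lambda=\max_{(p,n)\in\mathcal E}\max\{L_p/L_n,\;L_n/L_p\}.$$

**The earlier bound.** A *stationary distribution* is a Clarke stationary point of $F$ in the interior of the simplex. Its hinge multipliers $\xi_{pn}\in[0,1]$ define a *flow* $f_{pn}=\lambda a_{pn}\xi_{pn}$, with totals $f_p=\sum_nf_{pn}$ and $f_n=\sum_pf_{pn}$. Set
$$d=\frac1\alpha\Big(\sum_p\sqrt{t_pf_p/L_p}\Big)^2,\qquad b=\sum_n\frac{f_n}{L_n},\qquad \kappa=(\sqrt d+\sqrt b)^2.$$
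Anonymous (2026) proves that, when $H(t)>0$,
$$\mathrm{Err}(q)\le U(\kappa):=\frac{\beta}{\beta+\alpha e^\kappa}<\beta.\tag{2}$$

### 3.2 The Convex Certificate

The hinge loss is convex in log-probabilities. Reverse KL loses this convexity where probability falls far below its reference value. We keep reverse KL where mass is added and use forward KL where it is removed:
$$\varphi(z)=\begin{cases}ze^z-e^z+1,&z\ge0,\\ e^z-1-z,&z\le0.\end{cases}$$
For a scalar $\theta>0$, define over all positive vectors
$$\hat y^\theta=\arg\min_{y>0}\ \sum_j\theta t_j\,\varphi\Big(\log\frac{y_j}{\theta t_j}\Big)+\lambda H(y).\tag{3}$$
This objective is strictly convex and coercive in $\log y$. Let $W(\theta)=\hat y^\theta(\mathcal N)$ be the remaining incorrect mass and $R(\theta)=\theta\beta-W(\theta)$ the removed mass. By Lemma 2, the equation
$$\theta_*=1+R(\theta_*)\tag{4}$$
has exactly one solution, and it lies in $[1,1/\alpha)$. Our certificate is $\eta=\theta_*-1$.

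### 3.3 Interpretation and Complexity

**Interpretation.** The scale $\theta$ plays the role of the student's normalising constant. Removing incorrect mass raises this constant, which raises the probability of every correct trajectory. Equation (4) balances the two effects.

**Computational cost.** A trajectory in no pair has $\hat y^\theta_j=\theta t_j$ and contributes nothing to $R$. If the pairs come from $K$ rollouts, program (3) therefore has at most $K$ variables, and $\eta$ can be computed without knowing $\alpha$. Since $\theta-R(\theta)$ is increasing, bisection solves (4) with one convex minimisation per step.

### 3.4 Theoretical Analysis

Let $a_p$ and $a_n$ be the marginals of the weights. Define the clipped teacher deficit
$$\bar D_{pn}=1-\exp\big(-\min\{L_p,L_n\}\,[m-\Delta_{pn}(t)]_+\big).$$

**Theorem 1 (A multiplier-free generation error bound).** *A stationary distribution exists, and every stationary distribution $q$ satisfies*
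$$\mathrm{Err}(q)\le 1-\theta_*\alpha=\beta-\alpha\eta.\tag{5}$$
*We have $\eta>0$ if and only if $H(t)>0$. Moreover,*
$$\frac1{\Lambda+3}\sum_{\mathcal E}a_{pn}\min\Big\{\frac\lambda{L_n},\ \bar D_{pn}\frac{t_p}{a_p},\ \bar D_{pn}\frac{t_n}{a_n}\Big\}\ \le\ \eta\ \le\ \sum_{\mathcal E}a_{pn}\frac\lambda{L_n}.\tag{6}$$

The best possible guarantee covering all stationary points is the worst stationary gain
$$g_*=\inf\{\beta-\mathrm{Err}(q):q\text{ stationary}\}.$$

**Theorem 2 (Tightness on every instance).** *Every instance satisfies*
$$\alpha\eta\ \le\ g_*\ \le\ 32\Lambda^3\eta.\tag{7}$$

**Remark.** For bounded length ratios and teacher accuracy bounded away from zero, (7) determines $g_*$ up to a constant. Section 4 shows that the left inequality is asymptotically exact for every $\alpha$.

To compare with (2), write our bound as $1-\theta_*\alpha=U(\kappa_*)$, where $\kappa_*=\log\frac{\theta_*\beta}{\theta_*\beta-\eta}$.

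**Theorem 3 (Comparison with the earlier certificate).** *Suppose $H(t)>0$. Let $q$ be stationary, with $d,b,\kappa$ as above.*

*(a) Put $\Theta(s)=(s/\alpha)e^{-d/s}$, and let $s_0$ be the infimum of the $s\in(0,1)$ satisfying*
$$1-s\le\min\big\{W(\Theta(s)),\ \beta\,\Theta(s)e^{-b/(1-s)}\big\}.\tag{8}$$
*Then $\mathrm{Err}(q)\le1-s_0\le\min\{U(\kappa_*),U(\kappa)\}$.*

*(b) If all paired trajectories have the same length, then*
$$\kappa_*>\frac{1-\beta}{4\beta(1+\beta)}\,\kappa.$$
*In particular, (5) is then strictly stronger than (2) whenever $\beta\le1/6$.*

**Remark.** The factor in (b) diverges as the teacher becomes accurate. For weaker teachers, $\kappa$ can exceed $\kappa_*$ at a given stationary point. Part (a) covers that case using the same multipliers as (2).

**Theorem 4 (The dependence on accuracy is optimal).** *Fix a rational $\alpha\in(0,1/129]$. Consider instances with rational $t$ and $\lambda$, teacher accuracy $\alpha$, unit lengths, and HPC gate weights with $\rho_T=\rho_S=3/4$. Unless P = NP, no polynomial-time algorithm outputs, on every such instance, a number $\Gamma$ with*
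$$129\,\alpha\,g_*\le\Gamma\le g_*.$$

**Remark.** On these instances, Theorem 2 gives $(\alpha/32)g_*\le\alpha\eta\le g_*$. The two ratios differ by an absolute constant. Appendix A contains all proofs and the consequences for Pass@k.

## 4 Case Study

One misranked pair already separates the two bounds. Give both trajectories length $L$ and let $\lambda=\mu L$. This scaling amounts to dividing the KL term by $L$ and giving the hinge weight $\mu$.

**Proposition 5.** *Fix $m$, $\alpha$, $t_n\in(0,\beta)$ and $\mu\ge t_n/(1-t_n)$. Let $\mathcal E=\{(p,n)\}$ with $t_p\le t_n$. As $L\to\infty$, uniformly over stationary distributions, both $\mathrm{Err}(q)$ and the bound (5) equal*
$$\frac{\beta-t_n}{1-t_n}+O(Le^{-mL}),$$
*whereas the bound (2) equals $\beta-O(Le^{-mL})$.*

If $n$ carries almost all the teacher's error, the student is almost always correct. Our bound tracks its error with exponential accuracy, while the earlier bound certifies only an exponentially small improvement.

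## 5 Conclusion

A convex program bounds the error of every stationary HPC student and determines the worst stationary gain up to a factor $32\Lambda^3/\alpha$. The dependence on $\alpha$ is optimal for efficient certificates unless P = NP. We do not claim that the dependence on $\Lambda$ is optimal. Like the theorem they strengthen, our results concern an unrestricted student and a fixed pair set. They make no claim about the convergence of neural training.

## A Theoretical Details

### A.1 Setting and Basic Lemmas

We assume only the finite positive support of Section 3.1. Vector inequalities are coordinatewise.

**Stationarity equations.** A flow $f$ is *compatible* with $y>0$ if $0\le f_{pn}\le\lambda a_{pn}$, with
$$f_{pn}=\lambda a_{pn}\ \text{ when }\Delta_{pn}(y)<m,\qquad f_{pn}=0\ \text{ when }\Delta_{pn}(y)>m.$$
We call $\lambda a_{pn}$ the *capacity* of the pair, and call the pair *saturated* if its flow equals its capacity. Put $I_p(f)=f_p$ and $I_n(f)=-f_n$.

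In log coordinates, the subgradients of the convex function $\lambda H$ are exactly the vectors $(-I_j(f)/L_j)_j$ with $f$ compatible. Call $y$ a *$\theta$-solution* if some compatible flow satisfies
$$L_jy_j\log\frac{y_j}{\theta t_j}=I_j(f)\quad\text{for all }j.\tag{9}$$
Call it a *$\theta$-subsolution* if (9) holds with $\le$. The stationary distributions are exactly the vectors of mass one that are $\theta$-solutions for some $\theta>0$. These are Eqs. (20)–(23) of Anonymous (2026), with $\theta=e^\gamma$. Every solution has $y_p\ge\theta t_p$ and $y_n\le\theta t_n$.

**The convex program.** Let $\chi(y,\tau)=y\log(y/\tau)$ for $y\ge\tau$, and $\chi(y,\tau)=y-\tau$ otherwise. This function is strictly increasing in $y$, decreasing in $\tau$, and at most $y\log(y/\tau)$. Optimality in (3) gives a compatible flow $\hat f$ with
$$L_j\chi(\hat y^\theta_j,\theta t_j)=I_j(\hat f).\tag{10}$$
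Hence $\hat y^\theta_p\ge\theta t_p$, $\hat y^\theta_n\le\theta t_n$, and
$$R(\theta)=\sum_n\frac{\hat f_n}{L_n},\qquad Q(\theta):=\sum_p\hat y^\theta_p\log\frac{\hat y^\theta_p}{\theta t_p}=\sum_p\frac{\hat f_p}{L_p}.$$
Comparing lengths pair by pair, and using $y-\tau\le y\log(y/\tau)$, we obtain
$$Q/\Lambda\le R\le\Lambda Q,\qquad \hat y^\theta(\mathcal P)\le\theta\alpha+Q,\qquad |\hat y^\theta|\le\theta+(1-1/\Lambda)Q.\tag{11}$$

**Lemma 1 (Cut inequality).** *Let $f,f'$ be compatible with $y,y'$, and let $S=\{j:y_j>y'_j\}$. Then $\sum_{j\in S}I_j(f)\le\sum_{j\in S}I_j(f')$.*

*Proof.* A pair with both or neither endpoint in $S$ contributes zero. If only $p$ is in $S$, then $\Delta_{pn}(y)>\Delta_{pn}(y')$, so $f_{pn}\le f'_{pn}$. If only $n$ is in $S$, then $\Delta_{pn}(y)<\Delta_{pn}(y')$, so $-f_{pn}\le-f'_{pn}$. ∎

**Lemma 2 (Comparison).** *Every $\theta$-subsolution is at most $\hat y^\theta$. The map $\theta\mapsto\hat y^\theta$ is nondecreasing and continuous. Equation (4) has a unique solution, which lies in $[1,1/\alpha)$ and equals $1$ exactly when $H(t)=0$.*

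*Proof.* Suppose $L_j\chi(y_j,\theta t_j)\le I_j(f)$ for all $j$, with $f$ compatible. If $S=\{j:y_j>\hat y_j^\theta\}$ were nonempty, strict monotonicity of $\chi$ and (10) would give $\sum_SI_j(f)>\sum_SI_j(\hat f)$. This contradicts Lemma 1, so $y\le\hat y^\theta$.

The hypothesis holds for every $\theta$-subsolution and for $\hat y^{\theta'}$ with $\theta'\le\theta$. This proves domination and monotonicity. Monotonicity makes $\log\hat y^\theta$ locally bounded. Limits of minimisers are minimisers, so uniqueness gives continuity.

Equation (4) says $\theta\alpha+W(\theta)=1$. Its left side is continuous and strictly increasing, is at most $1$ at $\theta=1$, and exceeds $1$ at $\theta=1/\alpha$. Finally, $\theta_*=1$ means $R(1)=0$. Then $\hat f=0$ and $\hat y^1=t$, so compatibility gives $H(t)=0$. Conversely, $H(t)=0$ makes $t$ the minimiser of (3) at $\theta=1$. ∎

**Lemma 3 (Lifting).** *Let $x$ be a $\theta_0$-subsolution and let $M\ge0$. There are $\theta\ge\theta_0$ and a $\theta$-solution $y\ge x$ with $|y|\ge M$, such that $\theta=\theta_0$ or $|y|=M$.*

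*Proof.* Define
$$E_\theta(y)=\sum_j\Big(y_j\log\frac{y_j}{\theta t_j}-y_j\Big)+\lambda H(y).$$
By coercivity, $E_{\theta_0}$ has a minimiser $y$ on the polyhedron $\{y\ge x,\ |y|\ge M\}$. The multiplier rule (Clarke, 1990) gives a compatible flow $f$ and $\nu,\zeta_j\ge0$ with
$$\log\frac{y_j}{\theta_0t_j}-\frac{I_j(f)}{L_jy_j}=\nu+\zeta_j.$$
Here $\nu=0$ unless $|y|=M$, and $\zeta_j=0$ unless $y_j=x_j$. Put $\theta=\theta_0e^\nu$. It remains to show that $y$ is a $\theta$-solution.

In log coordinates, $E_\theta$ is a smooth function plus a convex one. Take $y'$ with $\varepsilon=\|\log y'-\log y\|$ small, and let $\vee,\wedge$ denote coordinatewise maximum and minimum. In these coordinates, $y'\vee x$ is within $\varepsilon$ of $y$, and $y'\wedge x$ is within $\varepsilon$ of $x$.

The subgradient $(y_j\zeta_j)_j$ at $y$ is nonnegative and supported where $y_j=x_j$. Thus
$$E_\theta(y'\vee x)\ge E_\theta(y)-O(\varepsilon^2).$$
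Since $\theta\ge\theta_0$, the vector $x$ is a $\theta$-subsolution, so $E_\theta$ has a nonpositive subgradient there. Thus
$$E_\theta(y'\wedge x)\ge E_\theta(x)-O(\varepsilon^2).$$
Each hinge is a convex function of a difference of scores, and is therefore submodular. The other terms are separable, so
$$E_\theta(y')+E_\theta(x)\ge E_\theta(y'\vee x)+E_\theta(y'\wedge x).$$
Together these inequalities give $E_\theta(y')\ge E_\theta(y)-O(\varepsilon^2)$. All directional derivatives at $y$ are therefore nonnegative. Hence the negative gradient of the smooth part is a subgradient of the convex part, which is (9). ∎

### A.2 Proof of Theorem 1

**Existence.** We have $\hat y^\theta_n\le\theta t_n$ and $\hat y^\theta_p\log(\hat y^\theta_p/(\theta t_p))\le\lambda/L_p$. Hence $|\hat y^\theta|\to0$ as $\theta\to0$. Choose $\theta_0$ with $|\hat y^{\theta_0}|<1$.

Set $x_p=\theta_0t_p$, and choose $x_n\le\theta_0t_n$ so small that every margin exceeds $m$. With zero flow, $x$ is a $\theta_0$-subsolution. Apply Lemma 3 with $M=1$. Lemma 2 excludes $\theta=\theta_0$, so the resulting solution has mass one.

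**The error bound.** Let $q$ be stationary with scale $\theta$. If $\theta\ge\theta_*$, then $q(\mathcal P)\ge\theta\alpha\ge\theta_*\alpha$. If $\theta\le\theta_*$, Lemma 2 gives
$$q(\mathcal N)\le W(\theta)\le W(\theta_*)=1-\theta_*\alpha.$$
This proves (5). The positivity criterion is part of Lemma 2.

**The closed form.** At $\theta_*$ we have $\eta=\sum_{\mathcal E}\hat f_{pn}/L_n$. This gives the upper bound in (6). It also shows that saturated pairs contribute at most $\eta$ to the sum on the left of (6).

Write $\hat y_p=\theta_*t_pe^{u_p}$ and $\hat y_n=\theta_*t_ne^{-v_n}$, where $u,v\ge0$. Put $\gamma=\log\theta_*\in[0,\eta]$. An unsaturated pair has $\Delta_{pn}(\hat y)\ge m$, so
$$m-\Delta_{pn}(t)\le\frac{\gamma+u_p}{L_p}+\frac{v_n-\gamma}{L_n}\le\frac{\gamma+u_p+v_n}{\min\{L_p,L_n\}}.$$
Consequently $\bar D_{pn}\le\gamma+u_p+(1-e^{-v_n})$.

The weights $a_{pn}\min\{t_p/a_p,t_n/a_n\}$ have marginals at most $t$. Unsaturated pairs therefore contribute at most
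$$\gamma+\sum_pt_pu_p+\sum_nt_n(1-e^{-v_n})\le\eta+Q(\theta_*)+R(\theta_*)\le(\Lambda+2)\eta.$$
Adding the two contributions proves (6). ∎

### A.3 Proof of Theorem 2

Once $y_n$ falls below $\theta t_n/e$, its flow in (9) decreases as it falls further. This can lower its correct partners and cause other incorrect trajectories to collapse. The next lemma finds a solution in which the whole cascade removes little mass.

**Lemma 4 (Limited collapse).** *For every $\theta>0$, some $\theta$-solution $x$ satisfies $\theta\beta-x(\mathcal N)\le9.3\,\Lambda Q(\theta)$.*

*Proof.* Put $\tau=\theta t$ and use coordinates $y_p=\tau_pe^{u_p}$, $y_n=\tau_ne^{-v_n}$. Let $\hat u,\hat v\ge0$ be the coordinates of $\hat y^\theta$. The hinge arguments are $D_{pn}-u_p/L_p-v_n/L_n$, where $D_{pn}=m-\Delta_{pn}(\tau)$. Define
$$\tilde D_{pn}=\min\{D_{pn},\ \hat u_p/L_p+1/L_n\},\qquad \psi(z)=ze^z-e^z+1,\qquad c_0=\psi(-1)=1-2/e.$$

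**An auxiliary problem.** Over $S\subseteq\mathcal N$, $0\le u\le\hat u$ and $v\in[0,1]^{\mathcal N\setminus S}$, minimise
$$J=c_0\tau(S)+\sum_p\tau_p\psi(u_p)+\sum_{n\notin S}\Big(\tau_n\psi(-v_n)+\sum_{p}\lambda a_{pn}\Big[\tilde D_{pn}-\frac{u_p}{L_p}-\frac{v_n}{L_n}\Big]_+\Big),$$
where $a_{pn}=0$ outside $\mathcal E$. Choose a minimiser with $|S|$ largest. Then $v_n<1$ for every $n\notin S$, because an index with $v_n=1$ could be moved into $S$ without increasing $J$.

**Its value is small.** Evaluate $J$ at $u=\hat u$, $S=\{n:\hat v_n\ge1\}$, and $v=\hat v$ elsewhere. The correct trajectories cost at most $Q$, since $\psi(u)\le ue^u$ for $u\ge0$. An index in this $S$ costs $c_0\tau_n\le\tau_n(1-e^{-\hat v_n})$.

For any other $n$, each truncated hinge is at most $(1-\hat v_n)/L_n$, and is positive only on a pair saturated by $\hat f$. By (10), these hinges cost at most $\tau_n(1-e^{-\hat v_n})(1-\hat v_n)$ in total. Also $\psi(-v)\le v(1-e^{-v})$, because $1-e^{-v}\le v$. So this index again costs at most $\tau_n(1-e^{-\hat v_n})$. The minimiser therefore satisfies
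$$c_0\tau(S)\le J\le Q+R\le2\Lambda Q.\tag{12}$$

**It defines a subsolution.** Optimality on the box gives a flow $f$, compatible with the truncated hinges, such that
$$\tau_pu_pe^{u_p}\le f_p/L_p,\qquad \tau_nv_ne^{-v_n}\ge f_n/L_n\quad(n\notin S).$$
The first inequality is trivial if $u_p=0$, and otherwise holds because $u_p$ may decrease. The second holds because $v_n$ may increase.

If $\tilde D_{pn}<D_{pn}$, both hinge arguments are at least $(1-v_n)/L_n>0$. Thus $f$ is also compatible with the original hinges. For $n\in S$, choose $v_n>0$ so large that all its margins exceed $m$, and assign zero flow to its pairs. The resulting vector is a $\theta$-subsolution.

**Lifting it.** Lemma 3 with $M=0$ gives a $\theta$-solution $x$ above this vector, with some flow $f'$. For $n\notin S$, we have $x_n=\tau_ne^{-v'}$ with $0\le v'<1$. Hence
$$\tau_n-x_n\le(e-1)\tau_nv'e^{-v'}=(e-1)f'_n/L_n.$$
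Lemma 2 gives $\tau_p\le x_p\le\hat y^\theta_p$, so
$$\sum_n\frac{f'_n}{L_n}\le\Lambda\sum_px_p\log\frac{x_p}{\tau_p}\le\Lambda Q.$$
By (12), the removed mass is at most $(2/c_0+e-1)\Lambda Q\le9.3\Lambda Q$. ∎

*Proof of Theorem 2.* The lower bound is Theorem 1. Since $g_*\le1$, we may assume $\Lambda^3\eta\le1/32$. Put $\delta=2\Lambda^2\eta$ and $\theta_0=\theta_*e^{-\delta}$. Monotonicity and (11) give
$$Q(\theta_0)\le\sum_p\hat y_p^{\theta_*}\log\frac{\hat y_p^{\theta_*}}{\theta_0t_p}=Q(\theta_*)+\delta\,\hat y^{\theta_*}(\mathcal P)\le\Lambda\eta+(1+\Lambda\eta)\delta\le3.1\Lambda^2\eta.$$
Insert the penultimate expression into (11), and use $\theta_0\le1+\eta-\delta+\delta^2/2$. This yields
$$|\hat y^{\theta_0}|\le1+\Lambda\eta-\frac\delta\Lambda+\frac{\delta^2}2+\Lambda\eta\delta\le1-\Lambda\eta+4\Lambda^4\eta^2\le1.$$

Take $x$ from Lemma 4 at $\theta_0$, and apply Lemma 3 with $M=1$ to obtain a solution $q\ge x$. If its scale exceeds $\theta_0$, then $|q|=1$. Otherwise $1\le|q|\le|\hat y^{\theta_0}|\le1$. Thus $q$ is stationary in both cases. Since $\theta_0\ge1-\delta$,
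$$\mathrm{Err}(q)\ge\theta_0\beta-9.3\cdot3.1\,\Lambda^3\eta\ge\beta-32\Lambda^3\eta.\qquad∎$$

### A.4 Proof of Theorem 3

Let $q$ have scale $\theta$ and flow $f$, and put $s=q(\mathcal P)$.

**Part (a).** We first rederive the two class inequalities behind (2). Jensen's inequality, (9) and Cauchy–Schwarz give
$$\log\frac{s}{\theta\alpha}\ge\sum_p\frac{t_p}{\alpha}\frac{f_p}{L_pq_p}\ge\frac ds,\qquad \log\frac{\theta\beta}{1-s}\ge\sum_n\frac{q_n}{1-s}\frac{f_n}{L_nq_n}=\frac b{1-s}.$$
The first says $\theta\le\Theta(s)$. Together with the second and Lemma 2, it shows that $s$ satisfies (8). Hence $s\ge s_0$.

Now let $s'$ be any number satisfying (8). If $s'<\theta_*\alpha$, then $\Theta(s')<\theta_*$. This gives $1-s'\le W(\theta_*)=1-\theta_*\alpha$, a contradiction. So $1-s'\le U(\kappa_*)$. The second constraint in (8) gives
$$\log\frac{s'/(1-s')}{\alpha/\beta}\ge\frac d{s'}+\frac b{1-s'}\ge\kappa,$$
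so also $1-s'\le U(\kappa)$. Take the infimum over $s'$.

**Part (b).** Let $L$ be the common length and $r=\theta/\theta_*$. Let $\hat y,\hat f$ be taken at $\theta_*$. With equal lengths, margins are invariant under scaling, so $\hat f$ is compatible with $r\hat y$. For $S=\{j:q_j>r\hat y_j\}$, Lemma 1 gives
$$\sum_{p\in S}f_p\le\sum_{p\in S}\hat f_p+\sum_{n\in S}(f_n-\hat f_n).$$
For $p\notin S$, we have $\theta t_p\le q_p\le r\hat y_p$, so $f_p\le r\hat f_p$. For $n\in S$, we have $f_n\le L(\theta t_n-q_n)\le r\hat f_n$.

Put $\bar r=\max\{1,r\}$. Since $\theta\alpha$ and $\theta_*\alpha$ are below one, $\bar r\le1/(\alpha\theta_*)$. Summing the preceding bounds, and using $\sum\hat f_{pn}=L\eta$, gives
$$b=\frac1L\sum_{\mathcal E}f_{pn}\le(2\bar r-1)\eta\le\Big(\frac2{\alpha\theta_*}-1\Big)\eta.$$
Cauchy–Schwarz gives $d\le b$, so $\kappa\le4b$. Finally $\kappa_*>\eta/(\theta_*\beta)$, whence
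$$\kappa<4\beta\Big(\frac2\alpha-\theta_*\Big)\kappa_*\le\frac{4\beta(1+\beta)}{1-\beta}\,\kappa_*.$$
The last factor is at most $14/15$ when $\beta\le1/6$. ∎

### A.5 Proof of Theorem 4

We use the following consequence of the PCP and parallel repetition theorems (Arora et al., 1998; Raz, 1998).

> For every $\varepsilon>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. Given a bipartite multigraph whose edges carry constraints $\pi_i\subseteq\Sigma^2$, distinguish instances where some vertex labelling satisfies all constraints from instances where every labelling satisfies at most a fraction $\varepsilon$.

Take $\varepsilon=\alpha^2/512$ and delete isolated vertices. Let $C$ be the number of constraints and put $A=|\Sigma|^2$. Set $k=3C+k_0$ and $c=k^{-2}$, where the integer $k_0$ is sufficiently large in terms of $\alpha$ and $A$.

**Construction.** Create the following trajectories, with weights $\omega_j$ and the indicated pairs.

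1. Each vertex–label pair $(v,\ell)$ has $k$ incorrect *copies* of weight $\deg(v)/k$. Each copy is paired with its own correct *anchor* of weight $c^4$.
2. Each constraint $i$ has an incorrect *payload* $n_i$ of weight $1$. It is paired with $k^2$ private correct *sinks* of weight $1$.
3. For each constraint $i$ on $(v,v')$ and each $(\ell,\ell')\in\pi_i$, there is a correct *witness* of weight $c^2$. It is paired with $n_i$ and with all copies of $(v,\ell)$ and $(v',\ell')$.

Put $t_j=\delta\omega_j$, where $\delta=\alpha/(2\sum_j\omega_j)$. Add two unpaired trajectories to bring the class masses to $\alpha$ and $\beta$.

The margin is $\log3$. Every pair has $\omega_p\le\omega_n$, so its gate is
$$w_{pn}=\frac34-\frac{\omega_p}{\omega_p+\omega_n}\in\Big[\frac14,\frac34\Big],$$
with value $1/4$ on sink pairs. Set $\lambda=4c\delta\sum w_{pn}$. The instance is rational and has polynomial size.

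**Rescaled equations.** For a $\theta$-solution $y$, put $x=y/(\theta\delta)$ and $h=f/(\theta\delta)$. Equation (9) becomes
$$x_p\log(x_p/\omega_p)=h_p,\qquad x_n\log(\omega_n/x_n)=h_n.\tag{13}$$
A pair is saturated if $x_p<3x_n$, and has zero flow if $x_p>3x_n$. For $\theta\in[1,2]$, all rescaled capacities lie in $[c/2,3c]$, and those of sink pairs are at most $c$.

Summing over paired trajectories, let $X=\sum_p(x_p-\omega_p)$ and $Y=\sum_n(\omega_n-x_n)$. Let $|h|$ be the total flow. Then $0\le X\le|h|\le Y\le1/(4\delta)$, and
$$|y|=\theta\big(1+\delta(X-Y)\big).\tag{14}$$
A stationary distribution thus has $\theta\in[1,2]$. Its gain is
$$\beta y(\mathcal P)-\alpha y(\mathcal N)=\theta\delta(\beta X+\alpha Y).\tag{15}$$

**Satisfiable instances.** Fix a satisfying labelling, and call its copies and witnesses *chosen*. We construct a solution for each $\theta\in[1,2]$.

Match each chosen copy with its anchor, and each payload with its chosen witness. On each matched pair set
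$$x_p=3x_n=(3\omega_n\omega_p^3)^{1/4},\qquad h_{pn}=\tfrac14x_p\log(3\omega_n/\omega_p).$$
These values solve (13). We have $x_p\le c^3$ for these anchors and $x_p=3^{1/4}c^{3/2}$ for chosen witnesses. For large $k$, the flows are therefore below $c/2$.

Saturate every pair containing an unchosen copy, and give all remaining pairs zero flow. No matched trajectory receives additional flow. An unchosen copy has total flow at most $3c(1+A\deg(v))<\omega_n/e$, so we take the root of (13) in $(\omega_n/e,\omega_n]$. For the remaining correct trajectories, take the unique root with $x_p\ge\omega_p$.

We check compatibility on the unmatched pairs.

- An unchosen copy has $3x_n>1/k$. Each partner has weight at most $k^{-4}$ and flow at most $6/k$. By (13), $x_p<1/k$ once $3\log k>6$. Saturation is therefore compatible.
- A chosen copy and any witness have $3x_n\le c^3<c^2\le x_p$.
- A payload has $3x_n=3^{1/4}c^{3/2}<c$. Its sinks have $x_p=1$. Each unchosen witness has flow at least $kc/2>c\log(1/c)$, which forces $x_p>c$.

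The solution depends continuously on $\theta$. By (14), its mass is at most one at $\theta=1$ and exceeds one at $\theta=2$. Some $\theta$ therefore gives a stationary distribution.

There are at most $5kCA$ non-sink pairs, so $X\le|h|\le15CA/k$. Payloads and chosen copies have total weight $3C$. Each unchosen copy loses at most $(e-1)h_n$. Hence $\beta X+\alpha Y\le3\alpha C+2|h|\le4\alpha C$, and (15) gives
$$g_*\le8\alpha\delta C.\tag{16}$$

**Instances of value at most $\varepsilon$.** Take any stationary distribution. Call constraint $i$ *collapsed* if $x_{n_i}<1/3$.

Suppose $i$ is not collapsed. Its payload has flow at most $1/e$, while its sink capacities sum to at least $1/2$. Some sink pair is therefore unsaturated, which gives $3x_{n_i}\le x_p\le1+c$. Thus $x_{n_i}\in[1/3,1/e]$, and its flow is at least $(\log3)/3>0.36$.

Its witnesses take at most $3cA$ of this flow, so its sinks receive at least $1/3$. Each sink satisfies $h_p\le(1+c)(x_p-1)$. The constraint therefore contributes at least $1/4$ to $X$.

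Suppose instead that $i$ is collapsed. Its sink pairs have zero flow, so
$$0<x_{n_i}\le x_{n_i}\log(1/x_{n_i})\le3cA.$$
Some witness receives positive flow from the payload, and hence has $x_p\le9cA\le1$. By (13), its total flow is at most $36cA\log k$. At most $72A\log k\le k/2$ of its pairs are saturated.

For each of its two labels, at least $k/2$ copies therefore satisfy $x_n\le x_p/3\le3cA\le\omega_n/2$. Let $B_v$ be the set of labels whose copies at $v$ lose total weight at least $\deg(v)/4$. We have shown that each collapsed constraint has a satisfying pair in $B_v\times B_{v'}$. Also,
$$\sum_{\text{constraints }(v,v')}(|B_v|+|B_{v'}|)=\sum_v\deg(v)|B_v|\le4Y.$$

Assume $X<C/8$ and $Y\le C/\alpha$. More than $C/2$ constraints are collapsed, and at most $C/4$ constraints have $|B_v|+|B_{v'}|>16/\alpha$. So at least $C/4$ collapsed constraints have $|B_v||B_{v'}|\le64/\alpha^2$.

Choose labels independently and uniformly from the nonempty lists, and arbitrarily elsewhere. The expected satisfied fraction is at least $\alpha^2/256>\varepsilon$, a contradiction. Thus $X\ge C/8$ or $Y>C/\alpha$. Since $\beta\ge1/2$, equation (15) gives
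$$g_*\ge\delta C/16.\tag{17}$$

**Conclusion.** An output $\Gamma$ as in the theorem is at most $8\alpha\delta C$ in case (16). In case (17), it is at least $129\alpha\delta C/16>8\alpha\delta C$. It would therefore decide the Label Cover problem. ∎

### A.6 Proof of Proposition 5

Write $\hat y=\hat y^{\theta_*}$. Equation (4) gives $\theta_*=(1-\hat y_n)/(1-t_n)$. Hence $\hat f/L=\eta<t_n/(1-t_n)\le\mu$, so the pair is unsaturated and $\hat y_n\le e^{-mL}\hat y_p$. Moreover, $\hat y_p\le\theta_*t_p+\eta\le\theta_*$. It follows that
$$\theta_*=\frac1{1-t_n}-O(e^{-mL}),$$
which evaluates (5).

For a stationary $q$ with scale $\theta$, summing over $j\ne n$ gives $\theta(1-t_n)\le1$. By (9),
$$f/L=q_n\log(\theta t_n/q_n)\le\theta t_n/e<\mu.$$
This pair is also unsaturated, so $q_n\le e^{-mL}$ and $f/L=O(Le^{-mL})$. Thus $\kappa\le4f/L=O(Le^{-mL})$, which evaluates (2). Finally,
$$\theta_*\alpha\le q(\mathcal P)\le\theta\alpha+\frac fL\le\frac\alpha{1-t_n}+O(Le^{-mL}).\qquad∎$$

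### A.7 Pass@k Improvement over OPD

**Corollary 6.** *For every integer $k\ge1$,*
$$\beta^k-(\beta-\alpha\eta)^k\ \le\ \inf_{q\text{ stationary}}\big[\mathrm{Pass@}k(q)-\mathrm{Pass@}k(t)\big]\ \le\ 32\,k\,\beta^{k-1}\Lambda^3\eta.$$

*Proof.* For independent draws, $\mathrm{Pass@}k(q)=1-\mathrm{Err}(q)^k$. The infimum is therefore $\beta^k-(\beta-g_*)^k$. This expression is increasing in $g_*\in[0,\beta]$ and is at most $k\beta^{k-1}g_*$. Apply Theorem 2. ∎
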